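# ACHIEVING NEAR LIKELIHOOD-RATIO RATES FROM RUNTIMES IN ONLINE DERIVATIVE ESTIMATION WITH ANALYTIC INPUT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite differences apply to black-box simulators but converge more slowly than the likelihood ratio method, which needs access to the random inputs. We show that recording the runtime of each replication closes almost all of this gap. We consider a scalar parameter that acts only through analytic input distributions, and a runtime that bounds the number of input draws. For bounded outputs and every runtime tail bound with a finite half moment, we determine up to universal constants the minimax mean square error from $n$ independent runs when one observes outputs only, outputs and runtimes, or the score as well. The last two differ by a factor $O(\log^2 n)$, whereas discarding the runtimes can cost a power of $n$. All three rates are attained online. For polynomial likelihoods, runtimes give an exactly unbiased finite-variance estimator from one run, under a tail condition that is necessary in the minimax sense.

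## 1 INTRODUCTION

Suppose that a simulator, run at a parameter value $x\in\mathbb R$, returns a random output $Y$ with mean $f(x)$, and that we want $\theta=f'(x_0)$ from $n$ runs. If $x$ governs the distribution of the random inputs and these inputs can be inspected, the likelihood ratio (LR) method multiplies $Y$ by their score. It typically has the canonical mean square error (MSE) of order $1/n$ (Reiman and Weiss 1989; Glynn 1990).

If the simulator is a black box, one differences outputs at nearby parameter values instead. Well-tuned forward and central differences have MSEs of order $n^{-1/2}$ and $n^{-2/3}$ (Zazanis and Suri 1993). Over the corresponding smoothness class, nonlinear estimators cannot improve the latter order (Lam, Li, and Zhang 2021). Duplay, Lam, and Zhang (2018) observed that $n$ is hard to plan when runtimes vary, and gave a recursion that attains both orders online, that is, without knowing $n$.

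This paper shows that the varying runtime is itself informative, and that using it changes the attainable rate. A run that makes $m$ draws depending on $x$ responds to perturbations of size about $m^{-1/2}$. The rough part of $f$ therefore comes from the long runs, and only they call for a small perturbation. An ordinary finite difference divides the noise of *every* run by that small perturbation. Our procedure picks a perturbation scale at random, runs the simulator once, and keeps the output only if the runtime matches the scale. The large weights then fall on rare runs.

Our results concern parameters that act only through analytic input distributions, in the sense of Assumption 1 below. Write $T$ for the runtime.

1. One recursion has MSE $O(\log^2 n/n)$ whenever $E[Y^2T^{1+\epsilon}]$ is bounded over the parameter interval for some $\epsilon>0$ (Theorem 1). It does not use the budget, the smoothness of $f$, or the runtime distribution.

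2. For every runtime tail bound with a finite half moment, and outputs whose second moments obey the same tail bound, we find the minimax risk under three kinds of observation (Theorem 2). Runtimes always bring the minimax MSE within $O(\log^2 n)$ of what the score allows (Corollary 1). For example, if $|Y|\le1$ and $P(T\ge s)\le s^{-3/2}$, the minimax MSE has order $n^{-2/3}$ from outputs alone, $\log^2 n/n$ with runtimes, and $1/n$ with the score.

3. When the likelihood of a run is a polynomial in $x$ of degree at most $T$, we characterize the runtime tails that permit the rate $1/n$ with no logarithm. For those tails one run yields an exactly unbiased estimator with finite variance (Theorem 3).

Recursive averaging with a changing perturbation goes back to Glynn and Whitt (1992). Later work improves the constant in the classical rates through better weights (Lam, Zhang, and Zhang 2023) or pilot tuning (Li, Lam, and Peng 2026). Higher-order differences improve the exponent when $f$ is smoother (Fabian 1967), and come within logarithms of $1/n$ when $f$ is analytic. With independent runs, all of these methods are subject to our lower bound for outputs alone. L'Ecuyer and Perron (1994) showed that finite differences with common random numbers match the rate of infinitesimal perturbation analysis under that method's usual conditions. Corollary 1 is a counterpart for the LR method.

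Several ingredients are known. Zazanis (1992) studied analyticity of performance measures in a Poisson rate. For simulators driven by coin tosses, Nacu and Peres (2005) and Holtz, Nazarov, and Peres (2011) related runtime tails to the smoothness of $f$, and the latter split $f$ by dyadic ranges of the runtime. Our difference formula is that of Riesz and Boas (see Boas 1954), localized by a Gaussian multiplier as in Schmeisser and Stenger (2007). Related exact formulas appear as parameter-shift rules in quantum computing (Wierichs et al. 2022). Sampling one level and dividing by its probability is the device of randomized multilevel Monte Carlo (Rychlik 1990; Rhee and Glynn 2015). To our knowledge, using the observed runtime to select the level is new, as are the resulting minimax characterizations.

We treat a scalar parameter and count the budget in runs. The lower bounds assume independent runs, and the comparison with the score is over classes of simulators, not model by model. We do not optimize constants or report numerical experiments.

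Section 2 describes the procedure, Section 3 proves the guarantees, and Section 4 works out examples.

## 2 PROCEDURE

Shift and scale the parameter so that $x_0=0$ and runs are allowed at any $x\in(-1,1)$. Each run returns an output $Y$ and a runtime $T\ge1$. Assumption 1 fixes the units. Put

$$B_k=[4^k,4^{k+1})\quad(k\ge0),\qquad \ell_n=\log(e+n).$$

Let $J$ be a random integer with

$$P(J=j)=\frac1{\pi^2(j+\frac12)^2},\qquad j\in\mathbb Z.$$

These probabilities sum to one.

A *plan* consists of countably many disjoint Borel sets $A_b\subset[1,\infty)$ of runtimes, positive integers $M_b$, and positive probabilities $w_b$ that sum to one. Runs with $T\in A_b$ are differenced at the perturbation scale $1/M_b$. The *default plan* at iteration $n$ is

$$A_k=B_k,\qquad M_k=\big\lceil 2\ell_n+2^{k+1}\sqrt{\ell_n}\,\big\rceil,\qquad w_k=\frac1{(k+1)(k+2)},\qquad k\ge0.\tag{1}$$

**Algorithm 1** Runtime-filtered finite difference for estimating $f'(0)$.

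1. **Inputs:** a simulator returning $(Y,T)$, and a plan for each iteration.
2. **Initialize:** $\theta_0\leftarrow0$, $n\leftarrow0$.
3. **repeat**
4. &emsp; $n\leftarrow n+1$. Draw $b$ with probability $w_b$ from the $n$th plan, and draw $J$ independently.
5. &emsp; $X\leftarrow(J+\frac12)/M_b$. If $|X|>1$, set $Z_n\leftarrow0$. Otherwise run the simulator at $X$ and set
$$Z_n\leftarrow\frac{\pi M_b}{w_b}\,(-1)^J e^{-M_bX^2}\,Y\,\mathbf 1\{T\in A_b\}.$$
6. &emsp; $\theta_n\leftarrow(1-\frac1n)\theta_{n-1}+\frac1nZ_n$.
7. **until** interrupted
8. **Output:** $\theta_n$.

Each iteration uses at most one run. That run may be abandoned as soon as its runtime passes the right end of $A_b$.

## 3 THEORETICAL GUARANTEES AND ANALYSIS

Throughout, $c$ and $C$ are positive universal constants that may change between appearances.

### 3.1 Assumptions and Preliminaries

A run at $x$ generates a sample path $\omega$ with density $L_x(\omega)$ relative to a fixed $\sigma$-finite measure $\mu$. The output $Y(\omega)$ and the runtime $T(\omega)\in[1,\infty)$ are functions of the path alone, and $f(x)=E_xY$. Let $Q=\{x+\mathrm iy:|x|<1,\ |y|<1\}$.

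**Assumption 1** The density extends to a measurable function $L_z(\omega)$ that is holomorphic in $z\in Q$ and satisfies

$$|L_{x+\mathrm iy}(\omega)|\le e^{T(\omega)y^2}L_x(\omega)\qquad\text{on }Q.$$

**Assumption 2** For every $\omega$, the function $x\mapsto L_x(\omega)$ is a polynomial of degree at most $T(\omega)$.

Assumption 2 is used only in Theorem 3.

To interpret Assumption 1, let the simulator make draws one after another and stop almost surely, by any rule based on the draws. Then $L_x$ is a product of conditional densities $\varphi_x$. It suffices that each factor be holomorphic with $|\varphi_{x+\mathrm iy}|\le e^{y^2}\varphi_x$, and that $T$ be at least the number of draws depending on $x$. Two standard cases are the following.

- *Exponential families.* Let $\varphi_x(\xi)\propto e^{xs(\xi)}$ with $\mathrm{Var}_x(s)\le\frac12$. For a fixed regular family this can be arranged by scaling $x$. Then $\varphi_x/|\varphi_{x+\mathrm iy}|=|E_xe^{\mathrm iys}|\ge(1-y^2/2)^{1/2}\ge e^{-y^2}$. This covers normal means, exponential and gamma rates, and logits.
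- *Markov chains.* Let the transition probabilities or rates be affine in $x$ and nonnegative on $[-2,2]$. Each transition then contributes a ratio of at most $(1+y^2)^{1/2}$. In discrete time, Assumption 2 holds too.

An event counter is thus a valid $T$. So is a noisy clock, provided that it bounds the count from above and that $x$ affects it only through the draws. Its noise is then included in $\omega$.

For a set $A$ of runtimes, define

$$f_A(x)=E_x[Y;\,T\in A],\qquad a_p(A)=\sup_{|x|<1}E_x[|Y|^p;\,T\in A],\qquad f_k=f_{B_k}.$$

For an integer $M\ge1$, put $x_j=(j+\frac12)/M$ and

$$D_Mg=\sum_{j:\,|x_j|<1}\frac{(-1)^je^{-Mx_j^2}}{\pi Mx_j^2}\,g(x_j).$$

The absolute values of the coefficients sum to at most $\pi M$. Conditioning on $b$ and $J$ in Algorithm 1 gives, for $p\ge1$,

$$E|Z_n|^p\le\pi^p\sum_bM_b^p\,w_b^{1-p}\,a_p(A_b),\qquad EZ_n=\sum_bD_{M_b}f_{A_b},\tag{2}$$

where the second identity holds whenever the first bound is finite.

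**Lemma 1** (Accuracy of the difference formula)
Let $m\ge1$, and let $g$ be holomorphic on $Q$ with $|g(x+\mathrm iy)|\le ae^{my^2}$. Then $|g'(x)|\le3a\sqrt m$ for real $|x|<\frac12$. Moreover, for every integer $M\ge1$,

$$|g'(0)-D_Mg|\le Ca\sqrt m\,\exp\big(-\min\{M/2,\ M^2/m\}\big).$$

*Proof.* The first claim is Cauchy's estimate on a circle of radius $1/(2\sqrt m)$. If $M^2<m$, the second claim follows from the first and from $|D_Mg|\le\pi Ma$, since the exponential factor is then at least $1/e$.

Let $M^2\ge m$ and $h=\min\{\frac12,M/m\}$. Then

$$Mh\ge\tfrac12,\qquad 1/h\le2\sqrt m,\qquad (m+M)h\le\tfrac32M.$$

Integrate

$$\frac{g(z)e^{-Mz^2}}{z^2\cos(\pi Mz)}$$

around the rectangle $|x|\le r$, $|y|\le h$, where $1-\frac1{2M}<r<1$. The residue at $0$ is $g'(0)$, and the residues at the points $x_j$ sum to $-D_Mg$.

On a horizontal side, $|\cos\pi Mz|\ge\sinh(\pi Mh)\ge\frac14e^{\pi Mh}$. The integral along that side therefore has modulus at most

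$$4ae^{(m+M)h^2-\pi Mh}\int_{\mathbb R}\frac{dx}{x^2+h^2}\le\frac{4\pi a}{h}e^{-Mh}.$$

On a vertical side, $|\cos\pi Mz|$ tends uniformly to $\cosh(\pi My)$ as $r\uparrow1$. In the limit the integrand is bounded by

$$\frac{ae^{(m+M)y^2-M}}{\cosh(\pi My)}\le2ae^{-M}.$$

Since $Mh=\min\{M/2,M^2/m\}\le M$, the claim follows. □

**Lemma 2** (Splitting by runtime)
Let Assumption 1 hold. If $A\subset[1,m]$ and $a_1(A)<\infty$, then $f_A$ extends to a function satisfying the hypothesis of Lemma 1 with $a=a_1(A)$, and $f_A'(0)=\int_{\{T\in A\}}YL_0'\,d\mu$. If $\sum_k2^ka_1(B_k)<\infty$, then $f$ is differentiable at $0$ and $\theta=\sum_kf_k'(0)$.

*Proof.* Set $f_A(z)=\int_{\{T\in A\}}YL_z\,d\mu$. By Assumption 1, the integral of the modulus is at most $a_1(A)e^{my^2}$. Fubini's theorem then transfers Cauchy's integral formula from $L_z$ to $f_A$ on every closed disc in $Q$. This proves the first statement.

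Lemma 1 now gives $|f_k'|\le6\cdot2^ka_1(B_k)$ on $(-\frac12,\frac12)$. So $f=\sum_kf_k$ may be differentiated term by term. □

### 3.2 Accuracy of the Default Plan

**Theorem 1** (Nearly canonical rate without tuning)
Let Assumption 1 hold, let $1<p\le2$, and suppose that

$$V_p:=\sum_{k\ge0}(k+1)^{2p-2}\,2^{kp}\,a_p(B_k)<\infty.$$

This is the case if $\sup_xE_x[|Y|^pT^{p/2+\epsilon}]<\infty$ for some $\epsilon>0$. Then Algorithm 1 with the plan (1) satisfies, for all $n\ge1$,

$$|E\theta_n-\theta|\le CV_p^{1/p}\frac{\ell_n}{n},\qquad E\sup_{r\ge n}|\theta_r-\theta|^p\le C_pV_p\frac{\ell_n^p}{n^{p-1}},$$

where $C_p$ depends only on $p$. In particular, the MSE is at most $CV_2\ell_n^2/n$.

*Proof.* By Jensen's and Hölder's inequalities,

$$\sum_k2^ka_1(B_k)\le V_p^{1/p}\Big(\sum_k(k+1)^{-2}\Big)^{1-1/p}\le2V_p^{1/p}.$$

The plan (1) has $\min\{M_k/2,\ M_k^2/4^{k+1}\}\ge\ell_n$ and $M_k\le5\cdot2^k\ell_n$. Hence (2) and the two lemmas give

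$$E|Z_n|^p\le CV_p\ell_n^p,\qquad |EZ_n-\theta|\le CV_p^{1/p}/n.$$

Since $\theta_n=n^{-1}\sum_{i\le n}Z_i$, the bias bound follows.

Let $N_r=\sum_{i\le r}(Z_i-EZ_i)$. The summands are independent and centered, so the inequality of von Bahr and Esseen (1965) gives

$$E|N_r|^p\le2\sum_{i\le r}E|Z_i-EZ_i|^p\le CV_p\,r\ell_r^p.$$

Apply Doob's inequality on each range $2^jn\le r\le2^{j+1}n$, and use $\ell_{2^{j+1}n}\le(j+2)\ell_n$. This yields

$$\Big\|\sup_{r\ge n}\frac{|N_r|}{r}\Big\|_p\le C_pV_p^{1/p}\,\ell_n\,n^{1/p-1}\sum_{j\ge0}(j+2)\,2^{-j(1-1/p)}.$$

The series converges. Adding the bias bound, which decreases in $r$, completes the proof. □

Because of the supremum, the guarantee covers an interruption at any iteration after the $n$th, even one that depends on the observed outputs and runtimes.

### 3.3 Minimax Rates

Let $G:[1,\infty)\to[0,1]$ be nonincreasing with $G(1)=1$, and put $G_k=G(4^k)$. We assume $\sum_k2^kG_k<\infty$, which says that the tail $G$ has a finite half moment. Let $\mathcal C(G)$ be the class of simulators that satisfy Assumption 1 and

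$$P_x(T\ge s)\le G(s),\qquad E_x[Y^2;\,T\ge s]\le G(s)\qquad(|x|<1,\ s\ge1).$$

The second condition follows from the first if $|Y|\le1$. By Hölder's inequality, $a_p(B_k)\le G_k$ for $1\le p\le2$. Thus $\theta$ exists by Lemma 2.

A *procedure* makes at most $n$ runs, each with fresh randomness, and reports an estimate. It may know $n$ and $G$, may randomize, and may choose each $x$ using earlier observations. We distinguish three modes of observation:

- **out:** each run reveals $Y$;
- **time:** each run reveals $Y$ and $T$;
- **score:** each run reveals $Y$, $T$, and the score $\partial_x\log L_x(\omega)$.

In each mode, let $R_n$ be the infimum over procedures of the worst-case root MSE on $\mathcal C(G)$. With $U_n=\sup_k2^k\sqrt{\log(1+nG_k^2)}$, define

$$\rho_n^{\rm out}=\frac{\ell_n+U_n}{\sqrt n}+\sum_{k\ge0}2^k\min\{G_k,n^{-1/2}\},$$

$$\rho_n^{\rm time}=\frac1{\sqrt n}\Big(\ell_n+\sum_{k\ge0}2^k\sqrt{G_k\log(1+nG_k)}\Big),$$

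$$\rho_n^{\rm score}=\inf_{K\ge0}\Big\{\Big(\frac1n\sum_{k<K}4^kG_k\Big)^{1/2}+\sum_{k\ge K}2^kG_k\Big\}.$$

**Theorem 2** (Minimax risk for every runtime tail)
For every $G$ as above, every $n\ge1$, and each of the three modes,

$$c\rho_n\le R_n\le C\rho_n.$$

More precisely:

1. One recursion $\theta_n=(1-\frac1n)\theta_{n-1}+\frac1nZ_n$, depending on $G$ and the mode but not on the budget, has root MSE at most $C\rho_n$ on $\mathcal C(G)$ for all $n$. In the modes out and time, it is an instance of Algorithm 1.
2. For every procedure there is a simulator in $\mathcal C(G)$ with $|Y|=1$ on which the error is at least $c\rho_n$ with probability at least $c$.

*Proof of part 1.* In each mode, $\sqrt n\,\rho_n$ is nondecreasing in $n$. It therefore suffices to construct independent variables $Z_n$ with

$$|EZ_n-\theta|\le C\rho_n,\qquad EZ_n^2\le Cn\rho_n^2.\tag{3}$$

Indeed, $\theta_n$ then has variance at most $C\rho_n^2$, and bias at most $Cn^{-1}\sum_{i\le n}\sqrt{n/i}\,\rho_n\le2C\rho_n$.

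*Mode out.* Use the single set $A=[1,\infty)$ with $M=\lceil2\ell_n+2U_n\rceil$, so that $T$ is never consulted. By (2), $EZ_n^2\le\pi^2M^2$. For every $k$ we have $\min\{M/2,M^2/4^{k+1}\}\ge\log(1+nG_k^2)$. Applying Lemma 1 to each $f_k$ gives

$$|EZ_n-\theta|\le C\sum_k\frac{2^kG_k}{1+nG_k^2}\le C\sum_k2^k\min\{G_k,n^{-1/2}\}.$$

*Mode time.* Let $k_0\ge1$ be the least integer with $4^{k_0}\ge\ell_n$. The plan contains the set $A_*=[1,4^{k_0})$ with $M_*=\lceil2\ell_n\rceil$. It also contains each $B_k$ with $k\ge k_0$ and $nG_k\ge1$, with

$$M_k=\big\lceil2^{k+1}\sqrt{\log(1+nG_k)}\,\big\rceil.$$

Take the probabilities proportional to $M_*$ and $M_k\sqrt{G_k}$, respectively. By (2),

$$EZ_n^2\le\pi^2\Big(M_*+\sum M_k\sqrt{G_k}\Big)^2\le Cn(\rho_n^{\rm time})^2.$$

Since $4^{k_0}<4\ell_n$, Lemma 1 bounds the bias from $A_*$ by $C\sqrt{\ell_n}/n$.

For a set $B_k$ in the plan, $4^k\ge\ell_n\ge\log(1+nG_k)$. Hence $\min\{M_k/2,M_k^2/4^{k+1}\}\ge\log(1+nG_k)$, and its bias is at most $C2^kG_k/(1+nG_k)$. An omitted $B_k$ with $k\ge k_0$ has $nG_k<1$ and contributes $|f_k'(0)|\le6\cdot2^kG_k$, so it obeys the same bound. Finally, $\log(1+u)\ge u/(1+u)$ implies

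$$\frac{G_k}{1+nG_k}\le\sqrt{\frac{G_k\log(1+nG_k)}{n}}.$$

Summing over $k$ gives (3).

*Mode score.* We first show that

$$E_0\big[Y^2(L_0'/L_0)^2;\,T\in B_k\big]\le C4^kG_k.\tag{4}$$

Fix a path with $T\in B_k$ and $L_0>0$. Put $r=2^{-k-2}$ and $\bar L=\frac1{2\pi}\int_0^{2\pi}L_{r\cos\phi}\,d\phi$. By Assumption 1 and Cauchy's formula, the $j$th Taylor coefficient of $L_z$ at $0$ has modulus at most $2\bar Lr^{-j}$. So $L_0\le2\bar L$, and for real $|t|\le\frac12$,

$$0\le L_{tr}\le L_0+trL_0'+4\bar Lt^2.$$

Choose $|t|=(L_0/(8\bar L))^{1/2}$, with sign opposite to that of $L_0'$. This gives $(L_0')^2/L_0\le18\bar L/r^2$. Multiplying by $Y^2$ and integrating over these paths proves (4).

Now run at $x=0$ and let $Z_n=Y(L_0'/L_0)\mathbf 1\{T<4^K\}$, where $K$ attains the infimum in $\rho_n^{\rm score}$ within a factor 2. Nonnegativity of $L_x$ forces $L_0'=0$ wherever $L_0=0$. Lemma 2 therefore gives $EZ_n=\sum_{k<K}f_k'(0)$. Then (3) follows from (4) and $|f_k'(0)|\le6\cdot2^kG_k$. □

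For the lower bounds we use pairs of simulators of the following form. Fix $K\ge0$. Put $q_k=G_k-G_{k+1}$ for $k<K$ and $q_K=G_K$, so that $G_k=q_k+\dots+q_K$. Interchanging sums shows that, for every subadditive $F\ge0$,

$$\sum_{k=j}^K\beta^kF(G_k)\le2\sum_{k=j}^K\beta^kF(q_k)\qquad(\beta\ge2,\ 0\le j\le K).\tag{5}$$

A run picks a level $k$ with probability $q_k$ and makes $T=4^k$ independent draws $\xi=(\xi_1,\dots,\xi_T)$. The draws are either all exponential with rate $2+x$, or all $\pm1$ coins with mean $x/2$. An auxiliary uniform variable then produces $Y\in\{-1,1\}$. Its conditional mean is $g_k(\xi)$ in the first simulator and $-g_k(\xi)$ in the second, where $|g_k|\le\frac12$.

Both simulators belong to $\mathcal C(G)$, and with coins they satisfy Assumption 2. Let $h_k(x)=E_xg_k(\xi)$. The two derivatives are $\pm\Delta$, where $\Delta=\sum_kq_kh_k'(0)$.

**Lemma 3** (Two-point bound)
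Put

$$I^{\rm out}=\sup_x\Big(\sum_kq_kh_k(x)\Big)^2,\qquad I^{\rm time}=\sup_x\sum_kq_kh_k(x)^2,\qquad I^{\rm score}=\sum_kq_k\sup g_k^2.$$

In each mode, every procedure has error at least $|\Delta|$ with probability at least $\frac14e^{-4nI}$ on one of the two simulators.

*Proof.* For $|u|\le\frac12$, the Kullback–Leibler divergence between signs with means $u$ and $-u$ is $u\log\frac{1+u}{1-u}\le4u^2$. The law of $(k,\xi)$ is the same in both simulators. The mean of $Y$ is $\pm\sum_k q_kh_k(x)$ unconditionally, $\pm h_k(x)$ given $T=4^k$, and $\pm g_k(\xi)$ given $(k,\xi)$. The score is a function of $(k,\xi)$ and $x$. Hence the observation from one run has divergence at most $4I$, whatever $x$ is.

By the chain rule, the whole history has divergence at most $4nI$. If two laws have divergence at most $D$, every test errs with probability at least $\frac14e^{-D}$ under one of them (Tsybakov 2009, Theorem 2.2). Apply this to the sign of the estimate. □

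*Proof of Theorem 2, part 2.* We use exponential draws. Let $S$ be the sum of $m$ of them, and let $v=\log(1+x/2)$. Since $(2+x)S$ has a gamma distribution,

$$E_x(2S)^{-\mathrm it}=e^{\mathrm itv}\chi_m(t),\qquad \chi_m(t)=\frac{\Gamma(m-\mathrm it)}{\Gamma(m)}.$$

The product formula for the gamma function gives $|\chi_m(t)|^{-2}=\prod_{j\ge m}(1+t^2/j^2)$. For $t>0$ this is at most $e^{2t^2/m}$, and also at most $\sinh(\pi t)/(\pi t)\le e^{\pi t}$.

Given amplitudes $\eta_k\ge0$ and frequencies $t_k>0$, define, with $m=4^k$,

$$g_k=\eta_k\int_0^1\operatorname{Im}\frac{(2S)^{-\mathrm it_kr}}{\chi_m(t_kr)}\,dr.$$

Then

$$|g_k|\le\eta_k\min\{e^{t_k^2/4^k},\,e^{\pi t_k/2}\},\qquad h_k(x)=\eta_k\psi(t_kv),\qquad \Delta=\frac14\sum_kq_k\eta_kt_k,\tag{6}$$

where $\psi(u)=(1-\cos u)/u$ satisfies $|\psi(u)|\le\min\{|u|/2,\,2/|u|\}\le1$. We will also use

$$\frac{u\log(e+u)}{e+u}\ge\frac14\log(1+u)\qquad(u\ge0),\tag{7}$$

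which follows by considering $u\le1$ and $u\ge1$ separately.

By Lemma 3, it suffices to find, for each of the boundedly many components of $\rho_n$, a pair with $nI\le C$ and $\Delta$ at least a constant times that component. Suprema and infinite sums need only be approached within a factor 2. Amplitudes not specified below are zero. In every step, (6) shows that $|g_k|\le\frac12$.

*Step 1: the term $\ell_n/\sqrt n$.* Take $K=0$, $t_0=\ell_n/\pi$ and $\eta_0=\frac12(e+n)^{-1/2}$. Then $nI^{\rm out}$ and $nI^{\rm time}$ are at most $\frac14$, and $\Delta\ge c\ell_n/\sqrt n$.

*Step 2: the far tail.* For $j\le k\le K$, take $t_k=2^k$ and $\eta_k=1/(2e)$. Then $I^{\rm out}\le G_j^2$ and $I^{\rm score}\le G_j$. By (5), $\Delta\ge c\sum_{k=j}^K2^kG_k$. Taking $K$ large, we obtain the components

$$\sum_{k:\,nG_k^2<1}2^kG_k\quad\text{in mode out},\qquad \sum_{k:\,nG_k<1}2^kG_k\quad\text{in mode score}.$$

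*Step 3: the rest of $\rho_n^{\rm out}$.* Fix $K$ and let $u=nG_K^2$. Take $t_K=2^K\sqrt{\frac12\log(e+u)}$ and $\eta_K=\frac12(e+u)^{-1/2}$. Then $nI^{\rm out}\le\frac14$, and (7) gives $\Delta\ge c\,2^K\sqrt{\log(1+u)/n}$. Optimizing over $K$ yields the component $U_n/\sqrt n$. The remaining terms of $\rho_n^{\rm out}$ form the geometric sum $\sum_{k:\,nG_k^2\ge1}2^kn^{-1/2}$, which is at most $CU_n/\sqrt n$.

*Step 4: the rest of $\rho_n^{\rm score}$.* Let $K$ be the last index with $nG_K\ge1$, and let $W=\sum_{k\le K}4^kG_k$. Note that $W\ge4^K/n$. For $k\le K$, take $t_k=2^k$ and $\eta_k=2^k/(2e\sqrt{nW})$. Then $nI^{\rm score}\le\frac14$, and (5) gives $\Delta\ge c\sqrt{W/n}$. Together with Step 2, this provides a pair with

$$\Delta\ge c\Big(\sqrt{W/n}+\sum_{k>K}2^kG_k\Big)\ge c\rho_n^{\rm score}.\tag{8}$$

*Step 5: the sum in $\rho_n^{\rm time}$.* Here we perturb many levels at once. We choose them so that any one value of $x$ is informative about only a few of them. Fix $K$, and for $k\le K$ put

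$$\lambda_k=\log(e+nq_k),\qquad t_k=2^k\sqrt{\lambda_k/2},\qquad d_k=q_kt_ke^{-\lambda_k/2}.$$

Let $F(q)=\sqrt{q\log(1+nq)/n}$. Since $F(q)/q$ decreases, $F$ is subadditive. By (7) and then (5),

$$\sum_{k\le K}d_k\ge c\sum_{k\le K}2^kF(q_k)\ge c\sum_{k\le K}2^kF(G_k).\tag{9}$$

Group the indices by the value of $\lfloor\log_2t_k\rfloor$. We claim that in each group the sum of the $d_k$ is at most three times their maximum.

Let $k$ be the least index of a group. Any other member $j$ has $t_j<2t_k$, so $1\le\lambda_j<4^{1-(j-k)}\lambda_k$. Members with $j\ge k+2$ thus exist only if $\lambda_k>4$, and there are at most $\log_4\lambda_k$ of them. For each such $j$,

$$d_j\le\frac{t_je^{\lambda_j/2}}n\le\frac{2t_ke^{\lambda_k/8}}n,\qquad\text{whereas}\qquad d_k\ge\frac{t_ke^{\lambda_k/2}}{2n}.$$

Since $4e^{-3\lambda/8}\log_4\lambda\le1$ for $\lambda\ge4$, these members total at most $d_k$. The only other possible member is $k+1$, so the claim follows.

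From each group keep one index with the largest $d_k$, and give it the amplitude $\eta_k=\frac12e^{-\lambda_k/2}$. Then $\Delta\ge\frac1{24}\sum_{k\le K}d_k$. The kept frequencies lie in distinct dyadic intervals, so the bound on $\psi$ gives $\sum_{\rm kept}\psi(t_kv)^2\le5$ for every $v$. Also $q_k\eta_k^2\le1/(4n)$, and hence $nI^{\rm time}\le\frac54$. Taking $K$ large in (9) completes the proof. □

**Corollary 1** (Runtimes nearly replace the score)
For every $G$ as above and every $n\ge1$,

$$R_n^{\rm score}\le R_n^{\rm time}\le C\ell_n\,R_n^{\rm score}.$$

*Proof.* The first inequality holds because the mode score reveals more. For the second, take $K$ and $W$ from Step 4, so that $W\ge\max\{1,4^K/n\}$.

The terms of $\rho_n^{\rm time}$ with $k>K$ total at most $\sum_{k>K}2^kG_k$. In $\sum_{k\le K}2^k\sqrt{G_k}$, the last $\lceil\log_2n\rceil+1$ terms total at most $C\sqrt{\ell_nW}$, by the Cauchy–Schwarz inequality. Any earlier terms total at most $2^K/n\le\sqrt W$. Since $\log(1+nG_k)\le\ell_n$,

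$$\rho_n^{\rm time}\le C\ell_n\sqrt{W/n}+\sum_{k>K}2^kG_k.$$

By (8) and Lemma 3, this is at most $C\ell_nR_n^{\rm score}$. □

### 3.4 Exact Unbiasedness

For polynomial likelihoods the bias can be removed entirely. Draw $k$ with probability $w_k$, draw $J$, and put $m=4^{k+1}$. Run the simulator once at $X$ and return $Z$, where

$$X=\frac12\sin\frac{\pi(J+\frac12)}m,\qquad Z=\frac{2m}{w_k}\,(-1)^J\,Y\,\mathbf 1\{T\in B_k\}.\tag{10}$$

Let $\tilde R_n$ be the minimax root MSE over the simulators in $\mathcal C(G)$ that also satisfy Assumption 2. Define the following quantities, which may be infinite:

$$\sigma^{\rm out}=\sup\{4^k:G_k>0\},\qquad \sigma^{\rm time}=\sum_k4^k\sqrt{G_k},\qquad \sigma^{\rm score}=\Big(\sum_k4^kG_k\Big)^{1/2}.$$

**Theorem 3** (When the canonical rate is attainable)

1. Let Assumptions 1 and 2 hold, and let $\sup_xE_x[Y^2T^{2+\epsilon}]<\infty$ for some $\epsilon>0$. Then (10), with the weights $w_k$ of (1), is unbiased for $\theta$ and has finite variance.
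2. In each mode, if $\sigma<\infty$, there is a single-run estimator $Z$ with $EZ=\theta$ and $EZ^2\le C\sigma^2$ for all simulators in $\mathcal C(G)$ that satisfy Assumption 2.
3. In each mode, $\liminf_n\sqrt n\,\tilde R_n\ge c\sigma$.

Consequently, the minimax MSE over this class is $O(1/n)$ if and only if

- $G$ vanishes eventually, in mode out;
- $\int_1^\infty\sqrt{G(s)}\,ds<\infty$, in mode time;
- $\int_1^\infty G(s)\,ds<\infty$, in mode score.

*Proof.* The Fourier series of the triangle wave gives $E[(-1)^Je^{\mathrm i\pi(J+1/2)u}]=\mathrm iu$ for $|u|\le1$. By linearity, every trigonometric polynomial $g$ of degree at most $m$ satisfies Riesz's formula

$$g'(0)=m\,E\big[(-1)^Jg\big(\pi(J+\tfrac12)/m\big)\big].$$

Interpolating $L_x(\omega)$ at fixed nodes and integrating shows that $f_k$ is a polynomial of degree at most $m=4^{k+1}$. Apply Riesz's formula to $g(\phi)=f_k(\frac12\sin\phi)$, for which $g'(0)=\frac12f_k'(0)$. Conditionally on $k$, the mean of (10) is therefore $f_k'(0)/w_k$. Moreover,

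$$EZ^2\le64\sum_k16^ka_2(B_k)/w_k.$$

Whenever this bound is finite, so is $\sum_k2^ka_1(B_k)$, by the Cauchy–Schwarz inequality. Lemma 2 then gives $EZ=\theta$. This proves part 1.

For part 2 in mode time, take $w_k\propto4^k\sqrt{G_k}$ and omit the levels with $G_k=0$, for which $f_k=0$. In mode out, $T<4\sigma^{\rm out}$ almost surely, so $f$ is itself a polynomial. Use (10) with $m=4\sigma^{\rm out}$, weight one, and no indicator. In mode score, use $YL_0'/L_0$ and (4).

For part 3, apply Lemma 3 with coins. Any polynomial $\sum_{j\le m}c_jx^j$ is the mean of $\sum_jc_j2^j\xi_1\cdots\xi_j$, a bounded function of $m$ coins. Let $\psi_1(x)=x/2$, and for even $m$ let

$$\psi_m(x)=\frac{1-\cos(m\arcsin x)}{mx}.$$

Each $\psi_m$ is a polynomial of degree at most $m$. It satisfies $\psi_m'(0)=m/2$ and $|\psi_m(x)|\le2\min\{m|x|,\,1/(m|x|)\}$ on $(-1,1)$. In particular, $\sum_k\psi_{4^k}(x)^2\le C$.

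Fix $K$. All amplitudes below tend to zero as $n\to\infty$, so $|g_k|\le\frac12$ for large $n$.

- *Mode out.* If $G_K>0$, take $h_K=\psi_{4^K}/(G_K\sqrt n)$ and $h_k=0$ for $k<K$. Then $nI^{\rm out}\le4$ and $\Delta=4^K/(2\sqrt n)$.
- *Mode time.* Take $h_k=\psi_{4^k}/\sqrt{nq_k}$ whenever $q_k>0$. Then $nI^{\rm time}\le C$. By (5),
$$\sqrt n\,\Delta=\frac12\sum_k4^k\sqrt{q_k}\ge\frac14\sum_{k\le K}4^k\sqrt{G_k}.$$
- *Mode score.* Let $W=\sum_{k\le K}4^kG_k$, and take $g_k=2^k(nW)^{-1/2}\sin(2^{-k}\sum_i\xi_i)$. Then $nI^{\rm score}\le1$. With $m=4^k$ and $t=2^{-k}$, the mean of the sine is $\operatorname{Im}(\cos t+\frac{\mathrm ix}2\sin t)^m$. Its derivative at $0$ is $\frac m2\sin t\cos^{m-1}t\ge c2^k$. By (5), $\sqrt n\,\Delta\ge c\sqrt W$.

In each case, let $n\to\infty$ and then take the supremum over $K$. The final equivalences follow by comparing the sums with integrals, since $G$ is monotone. □

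## 4 EXAMPLES AND COMPARISONS

### 4.1 Rates for Specific Tails

Table 1 evaluates the formulas of Theorem 2. For $G(s)=s^{-\alpha}$, the risk in mode out is governed by the level where $nG_k^2\approx1$. In the other two modes, the sums are dominated by the level where $nG_k\approx1$ if $\alpha<1$, and by the first levels if $\alpha>1$. If $\alpha=1$, about $\log n$ levels contribute comparably.

Table 1: Order of the minimax MSE over $\mathcal C(G)$ for $n\ge2$. Constants may depend on $\alpha$ but not on $\tau$.

| Tail bound $G(s)$ | Outputs only | Outputs and runtimes | With the score |
|---|---|---|---|
| $s^{-\alpha}$, $\frac12<\alpha<1$ | $n^{-1+1/(2\alpha)}$ | $n^{-2+1/\alpha}$ | $n^{-2+1/\alpha}$ |
| $s^{-1}$ | $n^{-1/2}$ | $\log^3n/n$ | $\log n/n$ |
| $s^{-\alpha}$, $\alpha>1$ | $n^{-1+1/(2\alpha)}$ | $\log^2n/n$ | $1/n$ |
| $e^{-(s-1)/\tau}$, $\tau\ge1$ | $\tau\log^2n/n$ | $(\tau+\log n)\log n/n$ | $\tau/n$ |

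The classical orders $n^{-1/2}$ and $n^{-2/3}$ are exactly the limits for outputs alone at $\alpha=1$ and $\alpha=\frac32$. In both cases, recording the runtimes raises the exponent to one. For $\alpha<1$, it squares the minimax MSE, and the score then adds nothing beyond a constant factor.

### 4.2 Not Knowing the Tail

The plans in Theorem 2 depend on $G$, but the default plan does not. On $\mathcal C(s^{-\alpha})$, the quantity $V_p$ is bounded for every $p\in(1,2]$ with $p<2\alpha$. By Theorem 1, the default plan therefore has the minimax order $\log^2n/n$ for all $\alpha>1$ simultaneously.

For $\frac12<\alpha\le1$, letting $p\uparrow2\alpha$ shows that its error is $O(n^{-1+1/(2\alpha)+\epsilon})$ in probability for every $\epsilon>0$. By part 2 of Theorem 2, this exponent cannot be improved uniformly over the class.

### 4.3 A Single Model

The gain over central differences also appears on a fixed simulator. Let a batch contain $T$ transactions, where $P(T\ge s)=s^{-\alpha}$ for integers $s\ge1$ and $\alpha>1$. Let the transaction values be independent $N(x/2,1)$ variables, and let $Y$ be the sign of their total. Assumption 1 holds, and

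$$f(x)=E\,H(x\sqrt T),\qquad H(u)=2\Phi(u/2)-1,$$

where $\Phi$ is the standard normal distribution function.

The function $H'(0)u-H(u)$ is nonnegative for $u\ge0$, and it is bounded below by a positive constant for $u\ge1$. A central difference with perturbation $\delta\in(0,1)$ thus has absolute bias

$$\delta^{-1}E\big[H'(0)\delta\sqrt T-H(\delta\sqrt T)\big]\ge c\,\delta^{-1}P(T\ge\delta^{-2}),$$

and the right side has order $\delta^{2\alpha-1}$. With $n$ independent runs, its variance has order $1/(n\delta^2)$. Its MSE is therefore at least of order $n^{-1+1/(2\alpha)}$, however $\delta$ is chosen. On the same simulator, Algorithm 1 with the default plan has MSE $O(\log^2n/n)$.
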